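\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\ORE}{\mathrm{ORE}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}

\begin{document}
\title{A sharp sample size threshold for masking an outlier in normal data with smooth M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A sample size threshold for masking an outlier}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization (SA) reproduces a strong outlier almost exactly. Invariant coordinate selection anonymization (ICSA) was proposed to prevent this by permuting the data in a latent space built from two robust scatter matrices. We establish a limit to this remedy. Consider $n$ standard normal records in dimension $p\to\infty$, with $p^{1+\varepsilon}\le n\le p^{3-\varepsilon}$, and one outlier of norm much larger than $\sqrt p$. We prove that ICSA based on two Student M-estimators, with any fixed and distinct degrees of freedom of at least one, has outlier replication error $\min\{1,2n/p^2\}+o_P(1)$. For $n=o(p^2)$ it therefore copies the outlier, even in cases where the error of SA tends to one. A similar formula holds for nondegenerate pairs of smooth M-estimators with bounded influence, computed as the roots near the uncontaminated mean and covariance. For $n=o(p^2)$, every fixed pair of such estimators copies some outlier, unless its two scatter weight functions coincide at all large distances. The proofs identify the difference of two scatter estimators as a semicircular random matrix with a rank-one perturbation.

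\keywords{Data anonymization \and Invariant coordinate selection \and M-estimator \and Phase transition \and Statistical disclosure control}
\end{abstract}

\section{Introduction}\label{sec:intro}

This work asks how many records a robust latent space anonymization method needs in order to mask one outlier. Spectral anonymization (SA) \cite{lasko,pv24} permutes each principal component of the data separately. Perkonoja and Virta \cite{pv26} proved that it fails under a sufficiently distant outlier: the outlier becomes a principal axis, so the permutations move it to another row in one piece. Their alternative, ICSA, takes its axes from invariant coordinate selection (ICS) \cite{ics}, which compares two scatter matrices. In their simulations, robust scatter matrices improved the protection. They left the choice of these matrices and the high-dimensional case for further study.

We address both questions in the following model.

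\begin{assumption}\label{ass}
The records $x_1,\ldots,x_n$ are independent $\mathcal N_p(0,I)$ vectors. The outlier $x_{n+1}=\sqrt{p\kappa}\,u$ is nonrandom, with $\|u\|=1$ and severity $\kappa=\kappa_p\ge1$. Moreover, $p\to\infty$ and $p^{1+\varepsilon}\le n\le p^{3-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2]$.
\end{assumption}

An ordinary record has severity close to one. As in \cite{pv26}, the anonymized records $x_1^*,\ldots,x_{n+1}^*$ are assessed by the \emph{outlier replication error}
\[
\ORE=\min_{i\le n+1}\frac{\|x_{n+1}-x_i^*\|^2}{\|x_{n+1}\|^2}.
\]
A value near zero means that the outlier has been copied. A value near one means that no released record is appreciably closer to it than the center of the data is. Our first theorem evaluates this error for three methods.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\kappa\to\infty$.
\begin{itemize}
\item[(i)] For ICSA based on the Student M-estimators with fixed, distinct degrees of freedom $\nu_1,\nu_2\ge1$,
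\[
\ORE=\min\{1,\;2n/p^2\}+o_P(1).
\]
\item[(ii)] For ICSA based on the Hettmansperger--Randles estimator (its regular root, see Section~\ref{sec:mest}) and the covariance matrix,
\[
\ORE=\min\{1,\;2n/(p^2\kappa^2)\}+o_P(1).
\]
\item[(iii)] For SA, $\ORE=\min\{1,\;n/(p\kappa^2)\}+o_P(1)$.
\end{itemize}
\end{theorem}

Neither estimator in (i) can be broken by a single outlier. Nevertheless, the pair needs asymptotically $p^2/2$ records to reach an error of one, and with $o(p^2)$ records it copies the outlier however slowly $\kappa$ grows. The robust method can even be worse than the one it replaces. For $n=\lceil p^{3/2}\rceil$ and $\kappa=p^{1/8}$, the error tends to one under SA and to zero under both versions of ICSA.

The reason is that ICS uses the eigenvectors of a \emph{difference} of two scatter matrices. The outlier has a small effect on each matrix, but most of the sampling noise cancels in the difference, and the small effect can dominate what remains.

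That ICS finds an outlying group in a population mixture model is known, and underlies its use in outlier detection \cite{ics,archimbaud}. Those results do not give the sample size at which a single record becomes an axis. The closest high-dimensional results concern one M-estimator at a time. D\"umbgen \cite{dumbgen} and Frahm and Glombek \cite{frahm} describe the fluctuations of Tyler's estimator on the scale $\sqrt{p/n}$, which is the part that cancels here. For $n$ proportional to $p$, Zhang et al.\ \cite{zhang} bound its distance from the sample covariance matrix by $O(\sqrt{\log n/n})$, and Morales-Jimenez et al.\ \cite{morales} approximate M-estimators under outliers with error $o(1)$. Locating our threshold requires identifying the term of order $n^{-1/2}$, which to our knowledge has not been done for ICS. Once this term is known, the transition is of the type familiar from spiked random matrices \cite{bbp,paul,bgn}. In particular, part (iii) reflects the known transition of principal components and is included as a benchmark.

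Our contributions are: (i) an expansion of the ICS matrix of two smooth M-estimators with estimated locations; (ii) the resulting formula for the replication error; and (iii) a lower bound showing that, for $n=o(p^2)$, no fixed pair in this class masks all outliers unless its scatter weights agree at all large distances, together with a converse.

Section~\ref{sec:methods} defines the methods, Section~\ref{sec:results} states the general results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Invariant coordinate selection anonymization}

Let $X$ have rows $x_1^\top,\ldots,x_{n+1}^\top$, and let $S_1,S_2$ be scatter matrices computed from $X$. Let $V$ be an orthogonal matrix of eigenvectors of $S_1^{-1/2}S_2S_1^{-1/2}$, with ties resolved by any rule. The latent records are $z_i=V^\top S_1^{-1/2}x_i$. ICSA applies an independent uniform permutation to each of the $p$ latent coordinates, obtaining $z_1^*,\ldots,z^*_{n+1}$, and releases $x_i^*=S_1^{1/2}Vz_i^*$. In \cite{pv26} a location vector is subtracted first and added back at the end. This has no effect on the output, since shifting a column commutes with permuting it. SA is the case where $S_1=I$ and $S_2$ is the covariance matrix.

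With affine equivariant scatter matrices, the whole procedure is affine equivariant. Our results on ICSA thus also hold for $\mathcal N_p(\mu,\Sigma)$ records, if vectors are centered at $\mu$ and measured in the Mahalanobis norm of $\Sigma$.

\subsection{Smooth M-estimators}\label{sec:mest}

A pair $f=(v,w)$ of weight functions defines a location $T$ and a scatter $S$ by
\begin{equation}\label{eq:mest}
\sum_{i=1}^{n+1}v(d_i)(x_i-T)=0,\qquad
\sum_{i=1}^{n+1}w(d_i)\{(x_i-T)(x_i-T)^\top-S\}=0,
\end{equation}
where $d_i=(x_i-T)^\top S^{-1}(x_i-T)/p$. For weights that are three times continuously differentiable on $[1/2,\infty)$, put
\[
N(f)=\max_{0\le k\le3}\ \sup_{d\ge1/2}\ \max\{d^{k+1/2}|v^{(k)}(d)|,\ d^{k+1}|w^{(k)}(d)|\}.
\]
We call $f$ \emph{admissible} if $v(1)=w(1)=1$ and $N(f)$ is bounded as $p\to\infty$; the weights may depend on $p$. The terms with $k=0$ bound the influence of a distant record. There are two main examples.
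\begin{itemize}
\item The weights $v(d)=d^{-1/2}$ and $w(d)=1/d$ give the Hettmansperger--Randles (H-R) estimator \cite{hr}. Here \eqref{eq:mest} also fixes its scale, which is irrelevant to ICSA.
\item The weights $v(d)=w(d)=(p+\nu)/(pd+\nu)$ give the Student M-estimator. Indeed, multiplying the second equation by $S^{-1}$ and taking the trace gives $\sum w(d_i)(d_i-1)=0$. Hence $\sum w(d_i)=n+1$, and a root of \eqref{eq:mest} solves the likelihood equations of the multivariate $t_\nu$ distribution.
\end{itemize}

In general \eqref{eq:mest} may have several roots. Let $\bar x$ and $C$ be the mean and covariance matrix (with divisor $n$) of $x_1,\ldots,x_n$. We call a root \emph{regular} if
\[
\|C^{-1/2}(T-\bar x)\|^2+\|C^{-1/2}SC^{-1/2}-I\|_F^2\le p^{-2\varepsilon/3}.
\]
This condition is affine invariant and says that the estimator has resisted the outlier. We show that exactly one regular root exists with probability tending to one, and we always use this root. For Student weights no choice is involved: if $\nu\ge1$ and the data consist of more than $p+\nu$ points in general position, the likelihood equations have a unique solution \cite{kt,ktv}.

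\section{Results}\label{sec:results}

Let $S_1,S_2$ come from admissible pairs $f_1=(v_1,w_1)$ and $f_2=(v_2,w_2)$. Write $g=w_2-w_1$ and $\delta=N(f_2-f_1)$, and define
\[
\alpha=g'(1)\sqrt{\frac2n},\qquad \beta=\kappa g(\kappa)\frac pn,\qquad r=\Big(\frac1p+\frac pn\Big)^{1/2}.
\]
For matrices, $\|\cdot\|$ is the operator norm. We call a sequence of random symmetric $p\times p$ matrices $W$ \emph{semicircular} if $\|W\|\le2+o_P(1)$ and, for each $k$, $u^\top W^ku$ converges in probability to the $k$th moment of the semicircle law on $[-2,2]$.

\paragraph{The latent space.} The matrix diagonalized by ICS consists of noise of size $|\alpha|$ and a perturbation of size $|\beta|$ in the direction of the outlier.

\begin{theorem}\label{thm:expansion}
Under Assumption~\ref{ass}, let $f_1,f_2$ be admissible. There are a constant $K$ and, on an extended probability space, a semicircular $W$ such that the following holds with probability tending to one. Each $f_k$ has exactly one regular root, and for some scalar $\lambda$,
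\[
\big\|S_1^{-1/2}S_2S_1^{-1/2}-\lambda I-\alpha W-\beta uu^\top\big\|\le\delta r^3\log^Kp .
\]
\end{theorem}

The factor $\delta$ in the remainder is essential for Student estimators, whose weights differ by only $O(1/p)$.

\paragraph{The replication error.} When the remainder is negligible, the ratio of $\alpha$ to $\beta$ determines the protection.

\begin{theorem}\label{thm:ore}
Under Assumption~\ref{ass}, let $f_1,f_2$ be admissible with $\delta>0$. Suppose that there is a constant $c>0$ such that, for each large $p$, at least one of the following holds:
\begin{itemize}
\item[(a)] $|g'(1)|\ge c\delta$ and $n\ge p^{3/2+\varepsilon}$;
\item[(b)] $\kappa|g(\kappa)|\ge c\delta$ and $n\le p^{5/2-\varepsilon}$.
\end{itemize}
Put
\[
L=\min\Big\{1,\ \frac{2n}{p^2}\Big(\frac{g'(1)}{\kappa g(\kappa)}\Big)^2\Big\},
\]
with $L=1$ if $g(\kappa)=0$. Then $\E(\ORE\mid X)\le(\sqrt L+\kappa^{-1/2})^2+o_P(1)$. If also $\kappa\to\infty$, then $\ORE=L+o_P(1)$.
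\end{theorem}

The two ranges of $n$ together cover Assumption~\ref{ass}. If both lower bounds on $g$ hold, there is thus no further restriction on $n$.

\paragraph{The choice of scatter matrices.} The next result describes which fixed pairs can avoid the quadratic sample size.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, let $f_1,f_2$ be admissible and independent of $p$.
\begin{itemize}
\item[(i)] Suppose that $n=o(p^2)$ and that $w_1(d)\ne w_2(d)$ for arbitrarily large $d$. Then, for any given directions $u$, there are severities $\kappa\to\infty$ for which $\ORE\to0$ in probability. If $\liminf_{d\to\infty}d|g(d)|>0$, this holds for all $\kappa\to\infty$.
\item[(ii)] Suppose that $n\ge p^{3/2+\varepsilon}$, that $w_1(d)=w_2(d)$ for all large $d$, and that $w_1'(1)\ne w_2'(1)$. Then $\ORE\to1$ in probability for all $\kappa\to\infty$.
\end{itemize}
\end{corollary}

Part (i) covers any two admissible pairs with distinct real-analytic scatter weights. It also shows that it is not enough for one estimator to reject the outlier. If H-R is paired with a fixed admissible estimator whose weights vanish at large distances, the outlier is copied whenever $n=o(p^2)$ and $\kappa\to\infty$. On the other hand, rejection is not necessary. Part (ii) applies to H-R paired with $v_2(d)=d^{-1/2}$ and $w_2(d)=1/d+(1-d)\max(2-d,0)^4$.

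\section{Discussion}\label{sec:discussion}

The failure proved for SA in \cite{pv26} persists for ICSA with two robust scatter matrices, and can occur for milder outliers. For the estimators studied here, the relevant quantity belongs to the pair. It is the disagreement of the weights at the outlier, $\kappa g(\kappa)$, relative to their disagreement within the bulk, $g'(1)$. This suggests choosing weights that differ in the bulk and coincide in the tail. Parts (ii) and (iii) of Theorem~\ref{thm:main} are also consistent with the observation in \cite{pv26} that pairs containing the covariance matrix often protect less than SA does.

The threshold is of a practical size, being $450$ records for $30$ variables. Our results are asymptotic, however, and we have not examined their accuracy in finite samples. They concern one outlier among normal records, in the stated range of $n$. Also, an error near one only rules out a close released record and does not guarantee safety against other attacks.

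Of the pairs simulated in \cite{pv26}, we cover only H-R with the covariance matrix. The minimum covariance determinant does not have smooth weights, and H-R with Tyler's matrix has $g=0$. These pairs, clusters of outliers and non-normal data remain open.

\appendix

\section{Auxiliary lemmas and proofs of the theorems}\label{sec:proofs}

Assumption~\ref{ass} is in force throughout. We write $\ave$ for the average over $i\le n$, which excludes the outlier, and $|a_i|_n=(\ave a_i^2)^{1/2}$. The notation $A\prec b$, or $A=O_\prec(b)$, means that $\|A\|\le b\log^Kp$ with probability tending to one, for some constant $K$. Such bounds hold simultaneously over the indices and parameters involved. Put $s=r/\sqrt p$, and note that
\[
\max(p^{-1/2},\sqrt{p/n})\le r\le\sqrt2\,p^{-\varepsilon/2},\qquad \max(p^{-1},n^{-1/2})\le s\le r^2 .
\]
We write $A\simeq B$ if $A=B+\lambda I+O_\prec(r^3)$ for a scalar $\lambda\prec r^2$. Clearly,
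\begin{equation}\label{eq:conj}
A\simeq B,\quad B\prec r^2,\quad H-I\prec r\quad\Longrightarrow\quad HAH^\top\simeq B .
\end{equation}

We use three standard inequalities.
\begin{itemize}
\item[(T1)] For $m\ge p$, the singular values of a standard Gaussian $m\times p$ matrix are all within $\sqrt p+\tau$ of $\sqrt m$ with probability at least $1-2e^{-\tau^2/2}$ \cite{ds}.
\item[(T2)] For independent $\chi_1^2$ variables $Y_j$ and a real vector $b$, we have $|\sum b_j(Y_j-1)|\le2\|b\|\sqrt\tau+2\tau\max|b_j|$ with probability at least $1-2e^{-\tau}$ \cite{blm}.
\item[(T3)] For independent centered symmetric $m\times m$ matrices with $\|A_i\|\le b$ and $\|\sum\E A_i^2\|\le\sigma^2$, we have $P(\|\sum A_i\|\ge\tau)\le2m\exp\{-\tau^2/(2\sigma^2+2b\tau/3)\}$ \cite{tropp}.
\end{itemize}
By (T1) and (T2), $\bar x\prec\sqrt{p/n}$ and $C-I\prec\sqrt{p/n}$. Also, $\xi_i=\|x_i\|^2/p-1$ satisfies $\max_{i\le n}|\xi_i|\le p^{-1/2}\log p$ with probability tending to one. For $i\le n+1$, put $y_i=C^{-1/2}(x_i-\bar x)$ and $\ell_i=\|y_i\|^2/p$. Since $\ave y_i=0$ and $\ave y_iy_i^\top=I$, any scalars $a_i$ satisfy
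\begin{equation}\label{eq:crude}
\|\ave a_iy_i\|\le|a_i|_n,\qquad \|\ave a_i(y_iy_i^\top-I)\|\le2\max|a_i| .
\end{equation}

The first lemma uses the moment comparison idea of Bandeira and van Handel \cite{bvh}; see \cite{chz} for a version for Wishart-type matrices.

\begin{lemma}\label{lem:W}
Let $\gamma_1,\ldots,\gamma_n$ be independent $\mathcal N_p(0,I)$ vectors, and let $c\in\mathbb R^n$ be independent of them. Suppose that $p\|c\|^2\to1$ in probability and that $\mu:=\max|c_i|\le(np)^{-1/2}\log p$ with probability tending to one. Then $W=\sum c_i(\gamma_i\gamma_i^\top-I)$ is semicircular.
\end{lemma}

\begin{proof}
By conditioning, we may take $c$ nonrandom. Expand $\tr W^k$ in the entries of the $\gamma_i$ and apply Wick's formula. The centering removes exactly those pairings of the $2k$ Gaussian factors that join the two factors from one copy of $W$. Each remaining pairing $\pi$ splits the coordinate indices into $a$ classes of equal indices. It splits the $k$ record indices into $b$ classes, of sizes $k_1,\ldots,k_b\ge2$. Thus
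\begin{equation}\label{eq:wick}
\E\tr W^k=\sum_\pi p^{a}\prod_{j=1}^b\Big(\sum_ic_i^{k_j}\Big).
\end{equation}
The classes are the vertices of a connected graph whose edges are the $k$ pairs, so $a+b\le k+1$.

Let $m=\lceil\|c\|^2/\mu^2\rceil$. Then $\mu\sqrt{mp}\to1$, $\mu p\to0$ and $m/p\to\infty$. For $j\ge2$ we have $|\sum c_i^j|\le m\mu^j$. Hence \eqref{eq:wick} gives $\E\tr W^k\le\E\tr W_0^k$, where $W_0=\mu\sum_{i\le m}(\gamma_i\gamma_i^\top-I)$. By (T1),
\[
\|W_0\|\le\mu\{2\sqrt m(\sqrt p+Z)+(\sqrt p+Z)^2\}
\]
for a variable $Z\ge0$ with $P(Z>\tau)\le2e^{-\tau^2/2}$. Taking $k=2\lceil\log^2p\rceil$ yields
\[
(\E\|W\|^k)^{1/k}\le p^{1/k}(\E\|W_0\|^k)^{1/k}\le2+o(1).
\]
So $\|W\|\le2+o_P(1)$, and each fixed moment of $\|W\|$ is bounded.

Now fix $k$. By rotation invariance, $\E u^\top W^ku=p^{-1}\E\tr W^k$. A pairing contributes to this at most
\[
p^{a-1}\|c\|^{2b}\mu^{k-2b}=O(1)\,p^{a+b-k-1}(\mu p)^{k-2b}
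\]
in absolute value, which tends to zero unless all $k_j=2$. The terms with all $k_j=2$ form the Wick expansion for the Gaussian orthogonal ensemble with off-diagonal variance $\|c\|^2$. By Wigner's theorem, their sum tends to the semicircle moment.

Finally, the gradient of $u^\top W^ku$ in $\gamma_i$ is $2c_iM\gamma_i$, where $M=\sum_{j=0}^{k-1}W^juu^\top W^{k-1-j}$ has $\|M\|_F\le k\|W\|^{k-1}$. The Gaussian Poincar\'e inequality $\operatorname{Var}F\le\E\|\nabla F\|^2$ bounds the variance by $4\mu^2\E(\|M\|_F^2\|\sum\gamma_i\gamma_i^\top\|)=O(\mu^2n)\to0$. \qed
\end{proof}

The next lemma is the eigenvector transition of \cite{bgn}. We include a proof because we need to allow an arbitrary small remainder.

\begin{lemma}\label{lem:spike}
Let $W$ be semicircular, and let $\alpha,\beta$ be any nonrandom sequences that do not vanish together. Let $M=\lambda I+\alpha W+\beta uu^\top+\Delta$ be symmetric with $\|\Delta\|=o_P(|\alpha|+|\beta|)$, and let $\hat u$ be a unit vector with $\|\hat u-u\|=o_P(1)$. Then the squared coordinates $q_1\ge q_2\ge\cdots$ of $\hat u$ in any orthonormal eigenbasis of $M$ satisfy
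\[
1-q_1=\min(1,\alpha^2/\beta^2)+o_P(1),\qquad q_2=o_P(1).
\]
\end{lemma}

\begin{proof}
We may take $\lambda=0$ and, changing the signs of $M$ and $W$ if necessary, $\alpha,\beta\ge0$. By passing to subsequences, assume that $\beta/\alpha\to b\in[0,\infty]$ and that all the assumed convergences hold almost surely. If $b=\infty$, then $\|M/\beta-uu^\top\|\to0$ and so $q_1\to1$.

Otherwise rescale so that $\alpha=1$. For nonreal $z$ we have $u^\top(zI-W)^{-1}u\to1/h(z)$, where $h(z)=(z+\sqrt{z^2-4})/2$ with the branch $h(z)\sim z$. The Sherman--Morrison formula gives
\[
\hat u^\top(zI-M)^{-1}\hat u\to\frac1{h(z)-b}.
\]
The spectral measure of $M$ at $\hat u$ therefore converges weakly to the measure with this Stieltjes transform. Note that $z=h+1/h$ and $|h|\ge1$. If $b\le1$, the limit has no atoms; at $b=1$ the singularity is only of square-root type. Then $q_1\to0$.

If $b>1$, the limit consists of an atomless part on $[-2,2]$ and an atom at $b+1/b$ of mass $dz/dh=1-b^{-2}$. Fix $x\in(2,b+1/b)$. By Weyl's inequalities, at most one eigenvalue of $M$ eventually exceeds $x$. Its squared coordinate must tend to $1-b^{-2}$. All the others tend to zero uniformly, since the rest of the limit is atomless. \qed
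\end{proof}

The following bound makes the estimating equations nearly linear. A related expansion property was used for Tyler's estimator by Franks and Moitra \cite{fm}.

\begin{lemma}\label{lem:quad}
Uniformly over symmetric matrices $A$ and scalars $a_i$,
\begin{gather*}
|x_i^\top Ax_i-\tr A|_n+|y_i^\top Ay_i-\tr A|_n\prec\sqrt p\,r\|A\|_F,\\
\|\ave a_i(y_iy_i^\top-I)\|_F\prec\sqrt p\,r|a_i|_n .
\end{gather*}
\end{lemma}

\begin{proof}
Regard $B_i=(x_ix_i^\top-I)1\{\|x_i\|^2\le2p\}$ as a vector in the space of symmetric matrices. With probability tending to one, all the indicators equal one. We have $\|B_i\|_F^2\le5p^2$. Also $\|\E B_i\otimes B_i\|\le2$, because $\operatorname{Var}(x_i^\top Ax_i)=2\|A\|_F^2$. Applying (T3) with $b=5p^2$ and $\sigma^2=10np^2$ gives $\sum B_i\otimes B_i\prec n+p^2=npr^2$. This is the bound for the $x_i$.

The quantity $|y_i^\top Ay_i-\tr A|_n$ is the empirical standard deviation of $y_i^\top Ay_i$. With $B=C^{-1/2}AC^{-1/2}$, this variable differs by a constant from $x_i^\top Bx_i-2\bar x^\top Bx_i$. Its standard deviation is thus at most $|x_i^\top Bx_i-\tr B|_n+2\|C^{1/2}B\bar x\|$, which gives the bound for the $y_i$. The last claim follows by duality. \qed
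\end{proof}

\begin{lemma}\label{lem:bulk}
Let $G_k=\ave(\ell_i-1)^k(y_iy_i^\top-I)$. Then $\max_{i\le n}|\ell_i-1|\prec p^{-1/2}$, and there is a semicircular $W$ such that
\[
\ave(\ell_i-1)y_i\prec s,\qquad G_1\prec s,\qquad G_1\simeq\sqrt{2/n}\,W,\qquad G_2\simeq0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the weights $\xi_i$.} The directions $\omega_i=x_i/\|x_i\|$ are independent of the $\xi_i$. Let $(\zeta_i)$ be a copy of $(\xi_i)$ independent of $X$, and put $\gamma_i=\{p(1+\zeta_i)\}^{1/2}\omega_i$. These are independent standard normal vectors, independent of $(\xi_i)$. Since $\E\xi_i^2=2/p$ and $\E\xi_i^4=O(p^{-2})$, Lemma~\ref{lem:W} shows that $W=(2n)^{-1/2}\sum_{i\le n}\xi_i(\gamma_i\gamma_i^\top-I)$ is semicircular. We have
\begin{align*}
\ave\xi_ix_ix_i^\top&=\sqrt{2/n}\,W+(\ave\xi_i)I+\ave\xi_i(\xi_i-\zeta_i)\,p\omega_i\omega_i^\top,\\
\ave\xi_i^2x_ix_i^\top&=\ave\xi_i^2(1+\xi_i)\,p\omega_i\omega_i^\top .
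\end{align*}
The last average on each line has coefficients $b_i\prec1/p$ that are independent of the directions. As $\E(p\omega_i\omega_i^\top-I)^2=(p-1)I$, (T3) shows that it equals $(\ave b_i)I+O_\prec(r/p)$.

For $k=1,2$ we also have $\ave\xi_i^k\prec s$ and $\ave\xi_i^kx_i\prec s$. For $k=1$ the summands are centered, and the averages have second moments $O(1/n)$. For $k=2$, use $\xi_i^2\prec1/p$, Cauchy--Schwarz and $\ave x_ix_i^\top\prec1$. Replacing $x_i$ by $x_i-\bar x$, and then by $y_i$, therefore changes the displayed matrices by $O_\prec(rs)$. Consequently $\ave\xi_iy_i\prec s$ and, with scalars $\lambda_k\prec s$,
\begin{equation}\label{eq:xi}
\ave\xi_i^k(y_iy_i^\top-I)=\lambda_kI+1\{k=1\}\sqrt{2/n}\,W+O_\prec(rs).
\end{equation}

\emph{Step 2: the effect of standardization.} The objects $\bar x$, $C$ and $Y=(y_1,\ldots,y_n)^\top$ are independent. Indeed, the centered data are independent of $\bar x$, and their law is invariant under orthogonal $n\times n$ matrices fixing the vector of ones. These matrices preserve $C$ and act transitively on the values of $Y$.

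Put $D=C-(1-1/n)I$. Since $nC$ is Wishart with $n-1$ degrees of freedom, (T2) shows that for any symmetric $M$ determined by $Y$,
\begin{equation}\label{eq:trace}
P\big\{|\tr(DM)|>4\|M\|_F\sqrt{\tau/n}\ \big|\ Y\big\}\le2e^{-\tau},\qquad 0<\tau\le n .
\end{equation}
Let $\eta_i=\xi_i-(\ell_i-1)$, so that $p\eta_i=y_i^\top(C-I)y_i+2\bar x^\top C^{1/2}y_i+\|\bar x\|^2$. Given $C$ and $Y$, the middle term is centered normal with variance $O_\prec(p/n)$. Using this and \eqref{eq:trace} with $M=y_iy_i^\top$, we obtain
\begin{equation}\label{eq:eta}
\eta_i=p^{-1}y_i^\top Dy_i+O_\prec\{(np)^{-1/2}\},\qquad \eta_i\prec n^{-1/2}.
\end{equation}
Note that $(np)^{-1/2}\le r^3$. Together with \eqref{eq:crude} and \eqref{eq:xi}, the second bound proves all claims except $G_1\simeq\sqrt{2/n}\,W$.

For that claim it remains to prove $A:=p^{-1}\ave(y_i^\top Dy_i)(y_iy_i^\top-I)\prec r^3$. For a unit vector $a$, we have $a^\top Aa=p^{-1}\tr(DM_a)$, where
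\[
M_a=\ave\{(a^\top y_i)^2-1\}(y_iy_i^\top-I).
\]
Two applications of Lemma~\ref{lem:quad} give $\sup_a\|M_a\|_F\prec pr^2$. Apply \eqref{eq:trace} with $\tau=3p$ on a $1/4$-net of the sphere with at most $9^p$ points. Since $\|A\|$ is at most twice the maximum of $|a^\top Aa|$ on the net, $A\prec r^2\sqrt{p/n}\le r^3$. \qed
\end{proof}

We next write \eqref{eq:mest} in the coordinates $y_i$. Let $\theta=(t,E)$, with $E$ symmetric and $\|\theta\|^2=\|t\|^2+\|E\|_F^2$, represent $T=\bar x+C^{1/2}t$ and $S=C^{1/2}(I+E)C^{1/2}$. With $e_i=y_i-t$ and $d_i=e_i^\top(I+E)^{-1}e_i/p$, define
\[
P_f(\theta)=\frac1n\sum_{i=1}^{n+1}v(d_i)e_i,\qquad Q_f(\theta)=\frac1n\sum_{i=1}^{n+1}w(d_i)(e_ie_i^\top-I-E).
\]
The regular roots are the zeros of $R_f=(P_f,Q_f)$ in the ball $\Theta=\{\|\theta\|\le p^{-\varepsilon/3}\}$. The map $R_f$ is linear in $f$. The next lemma places no condition on $f(1)$, so it also applies to differences of admissible pairs.

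\begin{lemma}\label{lem:R}
The following hold uniformly over $f$ with $N(f)\le1$.
\begin{itemize}
\item[(i)] $P_f(0)\prec r^2$, $\|Q_f(0)\|_F\prec r$, and
$Q_f(0)\simeq w'(1)\sqrt{2/n}\,W+\kappa w(\kappa)(p/n)uu^\top$.
\item[(ii)] Let $\theta\in\Theta$ and $\rho=r+\|\theta\|$, and let a dot denote the derivative at $\theta$ in a direction $\dot\theta=(\dot t,\dot E)$. Uniformly in $\theta$ and $\dot\theta$,
\[
\|\dot P_f+v(1)\dot t\|\prec\rho^2\|\dot\theta\|,\qquad
\|\dot Q_f+w(1)\dot E\|_F\prec\rho\|\dot t\|+\rho^2\|\dot\theta\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) First consider the terms $i\le n$, and expand the weights around one. The constant terms sum to zero. A first-order expansion has remainder $O_\prec(1/p)$. By \eqref{eq:crude} and Lemma~\ref{lem:bulk}, the contributions to $P_f(0)$ and $Q_f(0)$ are thus $O_\prec(s)$, and the latter has Frobenius norm $O_\prec(r)$. A second-order expansion shows that it equals
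\[
w'(1)G_1+\tfrac12w''(1)G_2+O_\prec(p^{-3/2})\simeq w'(1)\sqrt{2/n}\,W .
\]
The outlier contributes $O(\sqrt p/n)$ to $P_f(0)$, and $O(p/n)$ in Frobenius norm to $Q_f(0)$. We have $y_{n+1}=\sqrt{p\kappa}\{u+O_\prec(r)\}$, and the derivative of $d\mapsto d\,w(d)$ is at most $2/d$ in absolute value. Hence the latter contribution is $\simeq\kappa w(\kappa)(p/n)uu^\top$.

(ii) Take $\|\dot\theta\|=1$. With probability tending to one, throughout $\Theta$ we have $d_i\in[1/2,2]$ for $i\le n$ and $d_{n+1}\ge1/2$. Put $F=(I+E)^{-1}$ and $A=F\dot EF$, so that $\|F-I\|_F\le2\rho$ and $\|A\|_F\le2$. Then
\begin{align*}
p(d_i-\ell_i)&=y_i^\top(F-I)y_i-2t^\top Fy_i+t^\top Ft,\\
p\dot d_i&=-y_i^\top Ay_i+2t^\top Ay_i-t^\top At-2\dot t^\top Fe_i .
\end{align*}
We use Lemmas~\ref{lem:quad} and~\ref{lem:bulk}, together with $\ave\ell_i=1$ and $|\tr B|\le\sqrt p\|B\|_F$. They give
\[
|d_i-1|_n\prec p^{-1/2},\qquad \ave d_i-1\prec\rho p^{-1/2},\qquad |\dot d_i-c|_n\prec s,
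\]
where $c=-\tr A/p=O(p^{-1/2})$. For $\phi\in\{v,w\}$, Taylor's formula now yields
\begin{equation}\label{eq:phi}
\ave\phi(d_i)=\phi(1)+O_\prec(\rho^2),\qquad \phi'(d_i)\dot d_i=\phi'(1)c+a_i^\phi,\qquad|a_i^\phi|_n\prec s .
\end{equation}

The terms $i\le n$ contribute to $\dot P_f$ the vector
\[
-v'(1)ct+\ave a_i^ve_i-\{\ave v(d_i)\}\dot t=-v(1)\dot t+O_\prec(\rho^2),
\]
by \eqref{eq:crude} and \eqref{eq:phi}. Their contribution to $\dot Q_f$ is
\[
w'(1)c(tt^\top-E)+\ave a_i^w(e_ie_i^\top-I-E)-\{\ave w(d_i)\}\dot E-\dot tb^\top-b\dot t^\top,
\]
where $b=\ave w(d_i)e_i$. In Frobenius norm, the first term is $O(\rho^2)$. The second is $O_\prec(\sqrt p\,rs)=O_\prec(r^2)$, by Lemma~\ref{lem:quad} and \eqref{eq:crude}. The third is within $O_\prec(\rho^2)$ of $-w(1)\dot E$. Finally, $b=-w(1)t+\ave\{w(d_i)-w(1)\}e_i\prec\rho$.

For the outlier, $\|e_{n+1}\|^2=O(pd_{n+1})$ and $\dot d_{n+1}=O(d_{n+1})$. Since $N(f)\le1$, the derivatives of its two terms have Euclidean and Frobenius norms $O(p/n)=O(r^2)$. \qed
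\end{proof}

The last lemma converts latent coordinates into the replication error.

\begin{lemma}\label{lem:perm}
Let $S_1$ and an orthogonal $V$ be determined by $X$, with $\|S_1-I\|=o_P(1)$. Let $q_1\ge q_2\ge\cdots$ be the squared coordinates of $z_{n+1}/\|z_{n+1}\|$. Then
\[
\E(\ORE\mid X)\le(\sqrt{1-q_1}+\kappa^{-1/2})^2+o_P(1).
\]
If $\kappa\to\infty$ and $q_2=o_P(1)$, then $\ORE=1-q_1+o_P(1)$.
\end{lemma}

\begin{proof}
Up to a factor $1+o_P(1)$, uniform in the permutations, the error can be computed in the latent space. There $\|z_{n+1}\|^2=p\kappa\{1+o_P(1)\}$ and $\max_{i\le n}\|z_i\|^2=p\{1+o_P(1)\}$. Condition on $X$ and write $z_i^*=a_i+b_i$. Here $a_i$ holds the entries received from the outlier and $b_i$ those received from the other records, with zeros elsewhere.

Let $i_0$ be the row that receives the outlier's largest coordinate in absolute value. Then $\|z_{n+1}-a_{i_0}\|^2\le(1-q_1)\|z_{n+1}\|^2$. The other entries of this row are uniform draws from their columns, so $\E(\|b_{i_0}\|^2\mid X)\le\max_{i\le n}\|z_i\|^2$. Minkowski's inequality gives the first claim.

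For the second, let $K=\lceil8/\varepsilon\rceil$ and fix a row $i$. Its entries are independent. The probability that at least $K$ of them come from the outlier is at most $(p/n)^K\le p^{-8}$. Put $U_j=b_{ij}^2/(2p)$. For $X$ in an event of probability tending to one, $U_j\in[0,1]$ and $\sum_j\E(U_j\mid X)\le1$. Lemma~\ref{lem:quad}, applied to rank-one matrices, bounds the average fourth power of the ordinary entries of each latent column by $O_\prec(pr^2)$. Thus $\sum_j\E(U_j^2\mid X)\prec r^2$.

Now use $e^{\tau U}\le1+\tau U+e^\tau U^2$ for $U\in[0,1]$, with $\tau=(\varepsilon/2)\log p$. It gives $\E(e^{\tau\sum U_j}\mid X)\le e^{\tau+1}$, and therefore
\[
P\{\|b_i\|^2\ge2p(K+1)\mid X\}\le e\,p^{-4}.
\]
Take a union bound over the at most $p^3$ rows. With probability tending to one, $\max_i\|b_i\|=O(\sqrt p)=o(\|z_{n+1}\|)$ and
\[
1-q_1-Kq_2\le\min_i\|z_{n+1}-a_i\|^2/\|z_{n+1}\|^2\le1-q_1 .
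\]
The claim follows. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:expansion}]
Let $k\in\{1,2\}$. By Lemma~\ref{lem:R}, with probability tending to one the map $\theta\mapsto\theta+R_{f_k}(\theta)$ has Lipschitz constant at most $1/2$ on $\Theta$. It moves the origin by $O_\prec(r)$, which is less than half the radius of $\Theta$. It therefore has a unique fixed point $\theta_k=(t_k,E_k)$ in $\Theta$, and $\theta_k\prec r$.

From now on, Lemma~\ref{lem:R}(ii) is integrated along segments on which $\rho\prec r$, and matrix remainders are in Frobenius norm until \eqref{eq:diff}. On the segment from $0$ to $\theta_1$, it gives first $t_1=P_{f_1}(0)+O_\prec(r^3)\prec r^2$ and then
\begin{equation}\label{eq:E1}
E_1=Q_{f_1}(0)+O_\prec(r^3).
\end{equation}

The case $\delta=0$ is trivial. Otherwise put $h=f_2-f_1$. As $h(1)=(0,0)$ and $t_1\prec r^2$, the lemma applied to $h/\delta$ on the same segment gives
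\[
R_h(\theta_1)=R_h(0)+O_\prec(\delta r^3).
\]
By linearity in the weights, $R_{f_2}(\theta_2)-R_{f_2}(\theta_1)=-R_h(\theta_1)$. The contraction property now yields $\|\theta_2-\theta_1\|\le2\|R_h(\theta_1)\|\prec\delta r$. On the segment from $\theta_1$ to $\theta_2$, we obtain first $t_2-t_1=P_h(0)+O_\prec(\delta r^3)\prec\delta r^2$ and then
\begin{equation}\label{eq:diff}
E_2-E_1=Q_h(0)+O_\prec(\delta r^3).
\end{equation}

By Lemma~\ref{lem:R}(i), $(E_2-E_1)/\delta\simeq(\alpha W+\beta uu^\top)/\delta$. Finally, $S_1-I\prec r$, so $H=S_1^{-1/2}C^{1/2}$ satisfies $H-I\prec r$. Since
\[
S_1^{-1/2}S_2S_1^{-1/2}=I+H(E_2-E_1)H^\top,
\]
the theorem follows from \eqref{eq:conj}. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:ore}]
As $r^3=O\{p^{-3/2}+(p/n)^{3/2}\}$, Assumption~\ref{ass} implies
\begin{equation}\label{eq:small}
r^3=\begin{cases}O(p^{-\varepsilon/2}\,n^{-1/2}),&n\ge p^{3/2+\varepsilon},\\ O(p^{-\varepsilon/2}\,p/n),&n\le p^{5/2-\varepsilon}.\end{cases}
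\end{equation}
Under (a) or (b), the remainder in Theorem~\ref{thm:expansion} is thus $o_P(|\alpha|+|\beta|)$. Apply Lemma~\ref{lem:spike} with $\hat u=S_1^{-1/2}u/\|S_1^{-1/2}u\|$. It gives $1-q_1=L+o_P(1)$ and $q_2=o_P(1)$, and Lemma~\ref{lem:perm} completes the proof. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor}]
For (i), choose $\kappa_j\to\infty$ with $g(\kappa_j)\ne0$. For fixed $j$ and $\kappa=\kappa_j$, condition (b) holds and $L\to0$. Theorem~\ref{thm:ore} and Markov's inequality give
\[
\limsup_{p\to\infty}P(\ORE>\kappa_j^{-1/2})\le\kappa_j^{-1/2}.
\]
Letting $j$ grow sufficiently slowly with $p$ proves the first claim. If $\liminf d|g(d)|>0$, then (b) holds and $L\to0$ for all $\kappa\to\infty$. In (ii), condition (a) holds and $L=1$ for large $p$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
(i) The data are almost surely in general position. By uniqueness, the Student estimators equal the regular roots whenever these exist. With $a_k=\nu_k/p$, both the location and the scatter weights differ by
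\[
g(d)=\frac{(a_2-a_1)(d-1)}{(d+a_1)(d+a_2)} .
\]
Hence $\delta=O(|a_2-a_1|)$, while both $g'(1)$ and $\kappa g(\kappa)$ equal $(a_2-a_1)\{1+o(1)\}$. Theorem~\ref{thm:ore} applies on the whole range of $n$, with $L=\min(1,2n/p^2)+o(1)$.

(ii) The covariance matrix of all $n+1$ records is proportional to
\[
S_2=C+(n+1)^{-1}(x_{n+1}-\bar x)(x_{n+1}-\bar x)^\top .
\]
For H-R, \eqref{eq:E1} and Lemma~\ref{lem:R}(i) give $E_1\simeq-\sqrt{2/n}\,W+(p/n)uu^\top$. Also $S_1^{-1/2}CS_1^{-1/2}=I-HE_1H^\top$. Using \eqref{eq:conj} and $\kappa\to\infty$, we find
\[
S_1^{-1/2}S_2S_1^{-1/2}=\lambda I+\sqrt{2/n}\,W+(p\kappa/n)uu^\top+O_\prec(r^3)+o_P(p\kappa/n).
\]
The remainder is negligible by \eqref{eq:small}, and Lemmas~\ref{lem:spike} and~\ref{lem:perm} give the claim.

(iii) By Lemma~\ref{lem:W}, $W_1=(np)^{-1/2}\sum_{i\le n}(x_ix_i^\top-I)$ is semicircular. We have $C=I+\sqrt{p/n}\,W_1-\bar x\bar x^\top$ and $\|\bar x\|^2\prec p/n$. Therefore
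\[
S_2=I+\sqrt{p/n}\,W_1+(p\kappa/n)uu^\top+o_P(\sqrt{p/n}+p\kappa/n),
\]
and the same two lemmas apply with $S_1=I$. \qed
\end{proof}

\end{document}
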